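\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dwass}{\mathcal{W}_1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Nonasymptotic CLT for Linear Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong, Zeng, Doan, and Srikant proved a finite-time Wasserstein-1 central limit theorem (CLT) for the Polyak-Ruppert average of linear two-time-scale stochastic approximation. Their proof decouples the iterates, solves three covariance recursions, and invokes a martingale CLT based on Stein's method. We give a short, self-contained proof. It writes down one explicit block matrix and shows by induction that a multiple of it dominates the joint second moment of the iterates. A telescoping sum and Lindeberg's replacement argument then yield the theorem. Our bound retains only one of the four terms in the original, and has no singularity as the two step size exponents approach each other or approach $1/2$.
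\end{abstract}

\section{Introduction}

Two-time-scale stochastic approximation (TSA) solves a pair of coupled equations from noisy observations, using a different step size for each unknown. It is used, for example, for off-policy evaluation in reinforcement learning. In the linear case the target $(x^*,y^*)$ satisfies
\[
A_{ff}x^*+A_{fs}y^*=\vartheta_f,\qquad A_{sf}x^*+A_{ss}y^*=\vartheta_s,
\]
and the fast and slow iterates are
\begin{equation}\label{eq:tsa}
\begin{aligned}
x_{k+1}&=x_k-\alpha_k(A_{ff}x_k+A_{fs}y_k-\vartheta_f-W_k),\\
y_{k+1}&=y_k-\gamma_k(A_{sf}x_k+A_{ss}y_k-\vartheta_s-V_k).
\end{aligned}
\end{equation}
Here $(W_k,V_k)$ is martingale difference noise, $\alpha_k=\alpha_1k^{-a}$, and $\gamma_k=\gamma_1k^{-b}$. With Polyak-Ruppert averaging (TSA-PR), the output is $\bar x_K=K^{-1}\sum_{k=1}^Kx_k$ and $\bar y_K=K^{-1}\sum_{k=1}^Ky_k$.

The main theorem of Kong, Zeng, Doan, and Srikant \cite[Theorem~1]{kong} concerns the Wasserstein-1 distance from the $\sqrt K$-scaled errors of TSA-PR to their Gaussian limits. For $1/2<a<b<\min\{1,2a-1/2\}$, it bounds this distance by
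\begin{equation}\label{eq:original}
\mathcal O\left(\frac1{\sqrt K}\left(\frac{K^{a-1/2}}{a-1/2}+\frac1{b-a}+K^{b/2}+\frac{K^{2a-b-1/2}}{2a-b-1/2}\right)\right).
\end{equation}
The difficulty is to show that the slow iterate has mean square error $\mathcal O(\gamma_k)$, although it is driven by a fast iterate whose mean square error has the larger order $\alpha_k$. In this paper we obtain both orders at once by comparing matrices in the positive semidefinite order.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We show that the joint second moment of TSA is dominated by a multiple of $\diag(\alpha_kI,\gamma_kI)$ (Lemma~\ref{lem:mse}). The proof is a single induction in the original coordinates. It needs no decoupling transformation, no separate estimate of the cross covariance, and no lemma on recursive sequences.
\item We deduce \cite[Theorem~1]{kong}, with only the term $K^{b/2}/\sqrt K$ of \eqref{eq:original} remaining (Theorem~\ref{thm:clt}). The martingale CLT that we need is proved directly, so the only result we quote is Lyapunov's theorem on matrix equations.
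\end{enumerate}

\section{Related Work}

Table~\ref{tab:comparison} sets the steps of our proof beside those of \cite{kong}.

\begin{table}[h]
\centering
\caption{Steps in the two proofs of the Wasserstein-1 CLT for TSA-PR.}
\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Step} & \textbf{Kong et al.\ \cite{kong}} & \textbf{This Work}\\
\midrule
Change of variables & Recursively defined, with bounds from \cite{kaledin} & None\\
Second moments & Fast, cross, and slow recursions, solved in turn & One matrix induction\\
Averaging remainder & Five groups of sums, with cases in $(a,b)$ & The sum $\sum_k k^{b/2-1}$\\
Martingale CLT & Quoted from \cite{srikant} (Stein's method) & Proved by Taylor expansion\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Second Moments of Two-Time-Scale Algorithms}

Konda and Tsitsiklis \cite{konda} showed that the fast, cross, and slow covariances have orders $\alpha_k$, $\gamma_k$, and $\gamma_k$, and computed their limits. They used a time-varying change of variables that makes the dynamics triangular. The finite-time analyses in \cite{kaledin,haque,kong,butyrin} build on that transformation. Chandak \cite{chandak} treats nonlinear TSA without it, but for separated time scales obtains the order $\alpha_k$ for both iterates, which would not suffice here.

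The orders in Lemma~\ref{lem:mse} are therefore known, and our contribution is the argument. It borrows two ideas. The blocks of our comparison matrix are the limiting covariances of \cite[Theorems~2.6 and~2.8]{konda} for identity noise covariance, written in the original coordinates. Writing such a matrix as a nearly block triangular factor times a diagonal scaling is the descriptor approach to singularly perturbed systems; see, e.g., \cite{fridman}. We are not aware of earlier work that uses this matrix as a supersolution of the covariance recursion of TSA.

\subsection{Limit Theorems and Their Rates}

The asymptotic CLT for averaged iterates is due to Polyak and Juditsky \cite{polyak} for one time scale and to Mokkadem and Pelletier \cite{mokkadem} for two. As in \cite{kong}, we use the decomposition from \cite{mokkadem} of the average into a martingale and a telescoping remainder. Butyrin et al.\ \cite{butyrin} allow multiplicative noise and obtain the rate $K^{-a/2}+K^{-(1-b)/2}$ in convex distance, up to logarithms. Their proof rests on high-order moment bounds for the decoupled iterates.

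Lemma~\ref{lem:clt} is a special case of a theorem of Srikant \cite{srikant}, which builds on R\"ollin \cite{rollin}; see \cite{fang,bonis} for higher-order Wasserstein distances. When the conditional covariance is constant, Stein's equation can be avoided. We use Lindeberg's classical method and let the Gaussian summands supply the smoothing, as Bolthausen \cite{bolthausen} did for martingales. We claim no novelty for this step.

\section{Model and Preliminaries}

Set $z_k=(x_k-x^*,y_k-y^*)\in\mathbb R^d$, $\bar z_K=K^{-1}\sum_{k=1}^Kz_k$, $N_k=(W_k,V_k)$, and
\[
A=\begin{pmatrix}A_{ff}&A_{fs}\\A_{sf}&A_{ss}\end{pmatrix},\qquad
D_k=\begin{pmatrix}\alpha_kI&0\\0&\gamma_kI\end{pmatrix},\qquad
F_k=I-D_kA .
\]
Then \eqref{eq:tsa} becomes
\begin{equation}\label{eq:joint}
z_{k+1}=F_kz_k+D_kN_k .
\end{equation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\preceq$ for the positive semidefinite order. The distance $\dwass(U,U')$ is the supremum of $\E h(U)-\E h(U')$ over 1-Lipschitz functions $h$.

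\subsection{Technical Assumptions}

\begin{assumption}[System Parameters]\label{as:system}
The matrices $-A_{ff}$ and $-\Delta$ are Hurwitz, where $\Delta=A_{ss}-A_{sf}A_{ff}^{-1}A_{fs}$.
\end{assumption}

In particular, $\det A=\det A_{ff}\det\Delta\neq0$. We will use Lyapunov's theorem: if $-M$ is Hurwitz and $S$ is symmetric, then $MP+PM^T=S$ has a unique solution $P$, which is symmetric, and $P\succ0$ whenever $S\succ0$.

\begin{assumption}[Noise]\label{as:noise}
With $\mathcal H_k=\sigma(z_1,N_1,\dots,N_{k-1})$, we have $\E[N_k\mid\mathcal H_k]=0$ and $\E[N_kN_k^T\mid\mathcal H_k]=\Gamma\succ0$. Also, $\E\|z_1\|<\infty$ and $\sup_k\E\|N_k\|^{2+\beta}<\infty$ for some $\beta\in(0,1)$.
\end{assumption}

\begin{assumption}[Step Size]\label{as:steps}
We have $\alpha_1,\gamma_1>0$ and $1/2\le a\le b\le\bar b<1$. The ratio $r_k=\gamma_k/\alpha_k$ satisfies $r_k\le\bar r$ for all $k\ge k_0$, where $\bar r>0$ depends only on $A$ and is given in \eqref{eq:threshold}.
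\end{assumption}

Since $(k/(k+1))^s\ge k/(k+1)$ for $s\le1$, the step sizes satisfy
\begin{equation}\label{eq:slowly}
0\preceq I-D_k^{-1}D_{k+1}\preceq\frac1{k+1}I .
\end{equation}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $A$, $\Gamma$, $\beta$, the moments in Assumption~\ref{as:noise}, and $\alpha_1,\gamma_1,k_0,\bar r,\bar b$. They do not depend on $k,K,a,b$, so the exponents may be tuned to the horizon.

\noindent\textbf{Relation to the Assumptions of \cite{kong}.} That paper takes $\beta>1/2$ and $1/2<a<b<1$. It also requires $r_k$ to lie below a problem-dependent threshold, whose value is left implicit. For fixed exponents $a<b$, Assumption~\ref{as:steps} holds for all $\alpha_1,\gamma_1$, because $r_k\to0$. For the horizon-dependent rule of \cite{kong},
\begin{equation}\label{eq:tuned}
a=\frac12+\frac{c_a}{\log K},\qquad b=\frac12+\frac{c_b}{\log K},\qquad 0<c_a<c_b,
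\end{equation}
it holds when $\gamma_1/\alpha_1\le\bar r$, with $k_0=1$ and with $\bar b$ the value of $b$ at the first horizon for which $b<1$.

\section{Main Results}

Our first result bounds the second moment of the unaveraged iterates by the step size matrix.

\begin{lemma}\label{lem:mse}
Under Assumptions~\ref{as:system}--\ref{as:steps}, for every $k\ge1$,
\[
\Sigma_k:=\E[z_kz_k^T\mid z_1]\preceq C(1+\|z_1\|^2)\,D_k .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mse}.
\end{proof}

We condition on $z_1$ so that only its first moment is needed later. Let $\bar\pi_y=\mathcal N(0,\Cov(V_1-A_{sf}A_{ff}^{-1}W_1))$. If $A_{ss}$ is invertible, let $G=A_{ff}-A_{fs}A_{ss}^{-1}A_{sf}$ and $\bar\pi_x=\mathcal N(0,\Cov(W_1-A_{fs}A_{ss}^{-1}V_1))$. Since the $N_k$ are uncorrelated and share one covariance, these are the limit laws in \cite{kong}.

\begin{theorem}\label{thm:clt}
Under Assumptions~\ref{as:system}--\ref{as:steps}, for every $K\ge1$,
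\begin{equation}\label{eq:main}
\dwass\big(\sqrt KA\bar z_K,\mathcal N(0,\Gamma)\big)\le C\big(K^{-\beta/2}+K^{-(1-b)/2}\big).
\end{equation}
The same bound holds for $\dwass(\sqrt K\bar z_K,\mathcal N(0,A^{-1}\Gamma A^{-T}))$, for $\dwass(\sqrt K\Delta(\bar y_K-y^*),\bar\pi_y)$, and, if $A_{ss}$ is invertible, for $\dwass(\sqrt KG(\bar x_K-x^*),\bar\pi_x)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:clt}.
\end{proof}

\noindent\textbf{Recovering the Theorem of \cite{kong}.} If $\beta\ge1/2$, then $\beta\ge1-b$, and the right side of \eqref{eq:main} is at most $2CK^{b/2}/\sqrt K$. This is one of the four positive terms in \eqref{eq:original}, so \cite[Theorem~1]{kong} follows. The restriction $b<2a-1/2$ is not needed. Under \eqref{eq:tuned} we have $K^{b/2}=e^{c_b/2}K^{1/4}$, and the rate is $\mathcal O(K^{-1/4})$. The choice $a=b=1/2$ with $\gamma_1/\alpha_1\le\bar r$ gives the same rate without knowledge of the horizon.

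As in \cite[Corollary~1]{kong}, the test functions $\pm\|\cdot\|$ determine the expected error to leading order.

\begin{corollary}
Suppose also that $\beta\ge1/2$ and that $A_{ss}$ is invertible. For $Z_x\sim\bar\pi_x$ and $Z_y\sim\bar\pi_y$,
\[
\Big|\E\|G(\bar x_K-x^*)\|-\frac{\E\|Z_x\|}{\sqrt K}\Big|
+\Big|\E\|\Delta(\bar y_K-y^*)\|-\frac{\E\|Z_y\|}{\sqrt K}\Big|\le CK^{b/2-1}.
\]
\end{corollary}

\section{Proof Sketches for Lemma~\ref{lem:mse} and Theorem~\ref{thm:clt}}

\textbf{Lemma~\ref{lem:mse}:} The second moment evolves by the map $\Sigma\mapsto F_k\Sigma F_k^T+D_k\Gamma D_k$, which preserves the order $\preceq$. It is therefore enough to find matrices $H_k$, comparable to $D_k$, such that for all large $k$
\begin{equation}\label{eq:super}
F_kH_kF_k^T+\tfrac12D_k^2\preceq H_{k+1}.
\end{equation}
For a symmetric matrix of the form $H_k=XD_k$, the leading part of $H_k-F_kH_kF_k^T$ is $D_k(AX+X^TA^T)D_k$. Symmetry of $XD_k$ forces the lower left block of $X$ to be of order $r_k$. We thus look for a block upper triangular solution of $AX+X^TA^T=I$, and Assumption~\ref{as:system} provides one.

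\textbf{Theorem~\ref{thm:clt}:} Summing \eqref{eq:joint} expresses $KA\bar z_K$ as $\sum_kN_k$ plus a remainder. By Lemma~\ref{lem:mse}, the remainder has expected norm $\mathcal O(K^{b/2})$. The next lemma, also proved in Appendix~\ref{app:clt}, handles the martingale.

\begin{lemma}\label{lem:clt}
Under Assumption~\ref{as:noise}, $\dwass\big(K^{-1/2}\sum_{k=1}^KN_k,\mathcal N(0,\Gamma)\big)\le CK^{-\beta/2}$.
\end{lemma}

\section{Conclusion}

The nonasymptotic CLT for linear TSA-PR follows from the matrix inequality \eqref{eq:super} and two classical arguments. The rates at which the scaled last-iterate covariances converge, which \cite{kong} establishes on the way, are not needed, and we do not reprove them. We also do not claim that \eqref{eq:main} is sharp. For one time scale and bounded i.i.d.\ data, the exact order in convex distance is $K^{-(1-b)}$ \cite{sharp}. It would be interesting to reach that order for TSA-PR by an equally short argument.

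\appendices

\section{Mean Square Analysis of TSA}\label{app:mse}

We prove Lemma~\ref{lem:mse}.

\textbf{Step 1: A triangular Lyapunov matrix.} Put $B=A_{sf}A_{ff}^{-1}$. Define $P\succ0$, $Q\succ0$, and $R$ by
\[
A_{ff}P+PA_{ff}^T=I,\qquad \Delta Q+Q\Delta^T=I+BB^T,\qquad R=-A_{ff}^{-1}(A_{fs}Q+PA_{sf}^T).
\]
Multiplying out,
\[
X:=\begin{pmatrix}P&R\\0&Q\end{pmatrix}
\qquad\text{satisfies}\qquad
AX=\begin{pmatrix}A_{ff}P&-PA_{sf}^T\\A_{sf}P&\Delta Q-BPA_{sf}^T\end{pmatrix}.
\]
Since $A_{sf}=BA_{ff}$, we have $BPA_{sf}^T+A_{sf}PB^T=B(PA_{ff}^T+A_{ff}P)B^T=BB^T$. Hence
\begin{equation}\label{eq:identity}
AX+X^TA^T=I .
\end{equation}
The threshold in Assumption~\ref{as:steps} is any fixed $\bar r>0$ such that
\begin{equation}\label{eq:threshold}
2\sqrt{\bar r}\,\|R\|\le\lambda_{\min}\big(\diag(P,Q)\big),\qquad 8\bar r\,\|A\|\,\|R\|\le1 .
\end{equation}

\textbf{Step 2: The comparison matrix.} For $k\ge k_0$, let
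\[
H_k=\begin{pmatrix}\alpha_kP&\gamma_kR\\\gamma_kR^T&\gamma_kQ\end{pmatrix}=(X+r_kY)D_k,
\qquad\text{where}\quad Y=\begin{pmatrix}0&0\\R^T&0\end{pmatrix}.
\]
By the first condition in \eqref{eq:threshold}, the matrix
\begin{equation}\label{eq:scaled}
D_k^{-1/2}H_kD_k^{-1/2}=\begin{pmatrix}P&\sqrt{r_k}R\\\sqrt{r_k}R^T&Q\end{pmatrix}
\end{equation}
has its eigenvalues in a fixed interval $[c,C]$. By \eqref{eq:slowly}, replacing $H_k$ with $H_k-H_{k+1}$ multiplies each block of \eqref{eq:scaled} by a number in $[0,1/k]$. Therefore
\begin{equation}\label{eq:size}
cD_k\preceq H_k\preceq CD_k,\qquad H_k-H_{k+1}\preceq\frac CkD_k\preceq\frac C{k\gamma_k}D_k^2 .
\end{equation}
Next, expand $F_k=I-D_kA$ and use $H_k=(X+r_kY)D_k=D_k(X+r_kY)^T$. By \eqref{eq:identity} and the second condition in \eqref{eq:threshold},
\begin{equation}\label{eq:drift}
H_k-F_kH_kF_k^T=D_k\big[I+r_k(AY+Y^TA^T)-AH_kA^T\big]D_k\succeq\big(\tfrac34-C\alpha_k\big)D_k^2 .
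\end{equation}
Subtracting the last bound in \eqref{eq:size} gives
\[
H_{k+1}-F_kH_kF_k^T\succeq\Big(\frac34-C\alpha_k-\frac C{k\gamma_k}\Big)D_k^2 .
\]
Since $\alpha_k\le\alpha_1k^{-1/2}$ and $k\gamma_k\ge\gamma_1k^{1-\bar b}$, there is a $k_1\ge k_0$, independent of $a$ and $b$, such that \eqref{eq:super} holds for all $k\ge k_1$.

\textbf{Step 3: Induction.} By \eqref{eq:joint} and Assumption~\ref{as:noise},
\[
\Sigma_1=z_1z_1^T,\qquad \Sigma_{k+1}=F_k\Sigma_kF_k^T+D_k\Gamma D_k .
\]
For $k\le k_1$ this gives $\|\Sigma_k\|\le C(1+\|z_1\|^2)$, while $D_k\succeq cI$, so the lemma holds for these $k$. In particular, we can choose $\lambda=C(1+\|z_1\|^2)\ge2\|\Gamma\|$ with $\Sigma_{k_1}\preceq\lambda H_{k_1}$. If $k\ge k_1$ and $\Sigma_k\preceq\lambda H_k$, then \eqref{eq:super} yields
\[
\Sigma_{k+1}\preceq\lambda\big(F_kH_kF_k^T+\tfrac12D_k^2\big)\preceq\lambda H_{k+1}.
\]
Thus $\Sigma_k\preceq\lambda H_k\preceq C\lambda D_k$ for all $k\ge k_1$. \qed

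\section{Non-Asymptotic CLT for TSA-PR}\label{app:clt}

\subsection{Proof of Lemma~\ref{lem:clt}}

After multiplying the noise by $\Gamma^{-1/2}$, we may assume $\Gamma=I$. Let $S_k=\sum_{j\le k}N_j$, and let $Z\sim\mathcal N(0,I)$ be independent of everything else. Fix a 1-Lipschitz $h$ and put $h_t(s)=\E h(s+\sqrt tZ)$.

For $t>0$ and a unit vector $v$, place one derivative on $h$ and the others on the Gaussian density:
\[
\partial_v^2h_t(s)=t^{-1/2}\,\E\big[\partial_vh(s+\sqrt tZ)\,v^TZ\big],\qquad
\partial_v^3h_t(s)=t^{-1}\,\E\big[\partial_vh(s+\sqrt tZ)\,((v^TZ)^2-1)\big].
\]
As $|\partial_vh|\le1$ almost everywhere, these are bounded in absolute value by $t^{-1/2}$ and $2/t$. Hence $h_t(s+w)$ differs from its second-order Taylor polynomial at $s$ by at most
\begin{equation}\label{eq:taylor}
\min\big\{t^{-1/2}\|w\|^2,\ t^{-1}\|w\|^3\big\}\le t^{-(1+\beta)/2}\|w\|^{2+\beta}.
\end{equation}
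Because $\E h_t(s+Z)=h_{t+1}(s)$, we have the telescoping identity
\[
\E h(S_K)-\E h(\sqrt KZ)=\sum_{k=1}^K\E\big[h_{K-k}(S_{k-1}+N_k)-h_{K-k}(S_{k-1}+Z)\big].
\]
The term $k=K$ is at most $\E\|N_K\|+\E\|Z\|\le2\sqrt d$. For $k<K$, expand at $S_{k-1}$. Given $\mathcal H_k$, the vectors $N_k$ and $Z$ have the same first two moments, so the Taylor polynomials cancel in expectation. By \eqref{eq:taylor}, the whole sum is at most
\[
2\sqrt d+C\sum_{t=1}^{K-1}t^{-(1+\beta)/2}\le CK^{(1-\beta)/2}.
\]
Take the supremum over $h$ and rescale by $K^{-1/2}$. \qed

\subsection{Proof of Theorem~\ref{thm:clt}}

Put $u_k=D_k^{-1}z_k$. By the conditional Jensen inequality and Lemma~\ref{lem:mse},
\begin{equation}\label{eq:u}
\E\|u_k\|\le\E\sqrt{\Tr(D_k^{-1}\Sigma_kD_k^{-1})}\le C(1+\E\|z_1\|)\sqrt{\Tr D_k^{-1}}\le Ck^{b/2}.
\end{equation}
The recursion \eqref{eq:joint} can be rewritten as
\[
Az_k-N_k=D_k^{-1}(z_k-z_{k+1})=u_k-u_{k+1}+(I-D_k^{-1}D_{k+1})u_{k+1}.
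\]
Summing over $k$ and using \eqref{eq:slowly}, \eqref{eq:u}, and $b\ge1/2$, we get
\begin{equation}\label{eq:remainder}
\E\Big\|KA\bar z_K-\sum_{k=1}^KN_k\Big\|\le\E\|u_1\|+\E\|u_{K+1}\|+\sum_{k=2}^{K+1}\frac{\E\|u_k\|}k\le CK^{b/2}.
\end{equation}
Divide by $\sqrt K$. Since $\dwass(U,U')\le\E\|U-U'\|$, Lemma~\ref{lem:clt} and the triangle inequality give \eqref{eq:main}.

A linear map $M$ increases $\dwass$ by at most the factor $\|M\|$. The other three bounds follow by applying $A^{-1}$, $M_y=(-A_{sf}A_{ff}^{-1},\ I)$, and $M_x=(I,\ -A_{fs}A_{ss}^{-1})$ to \eqref{eq:main}, because $M_yA=(0,\ \Delta)$ and $M_xA=(G,\ 0)$. \qed

\section{Remarks on the Step Size Assumption}

The proof of Theorem~\ref{thm:clt} is complete and does not use this appendix. We show here that the particular constants $\bar r$ and $\bar b$ are only conveniences.

\textbf{Larger Ratios:} Let $J_r=\diag(I,rI)$. In place of \eqref{eq:threshold}, one may take any $\bar r$ such that $-J_rA$ is Hurwitz for all $0<r\le\bar r$. The results thus hold up to the first ratio at which the mean dynamics lose stability.

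To see this, let $(P,Q,R)$ depend on $r$ through the equation
\[
A(X+rY)+(X+rY)^TA^T=I,
\]
with $P,Q$ symmetric and $X,Y$ formed as in Appendix~\ref{app:mse}. This is a square linear system whose coefficients are affine in $r$. For $r>0$ it is the Lyapunov equation $J_rAH+HA^TJ_r=J_r^2$ for $H=(X+rY)J_r$, so it has a unique solution, and $H\succ0$. For $r=0$ it is also nonsingular: the homogeneous system gives in turn $P=0$, $R=-A_{ff}^{-1}A_{fs}Q$, and $\Delta Q+Q\Delta^T=0$. The solution is therefore smooth on $[0,\bar r]$. (For small ratios, this observation is in the proof of \cite[Theorem~2.6]{konda}.)

Now form $H_k$ from the solution at $r=r_k$. The right side of \eqref{eq:scaled} is continuous and positive definite on the compact interval $[0,\bar r]$, and $|r_k-r_{k+1}|\le\bar r/k$. Hence \eqref{eq:size} still holds. So does \eqref{eq:drift}, whose bracket is now $I-AH_kA^T$. The rest of the proof is unchanged.

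\textbf{Exponents Approaching One:} The bound \eqref{eq:original} tends to zero only if $K^{1-b}\to\infty$. In this regime $\bar b$ can be dispensed with: there are constants $L$ and $C$, independent of $\bar b$, such that Theorem~\ref{thm:clt} holds whenever $K^{1-b}\ge L$.

Indeed, \eqref{eq:size} and \eqref{eq:drift} do not involve $\bar b$. They give constants $p>0$ and $k_2$ such that, for $k\ge k_2$,
\[
F_kH_kF_k^T+\tfrac14D_k^2\preceq H_k-\tfrac14D_k^2\preceq e^{-c\gamma_k}H_k\preceq e^{p/k-c\gamma_k}H_{k+1}.
\]
The induction of Step~3 then shows $\Sigma_k\preceq\lambda_kH_k$, where
\[
\lambda_{k_2}=C(1+\|z_1\|^2)\ge4\|\Gamma\|,\qquad
\lambda_{k+1}=\max\big\{4\|\Gamma\|,\ e^{p/k-c\gamma_k}\lambda_k\big\}.
\]
Put $n=K^{1/(2p+4)}$ and choose $L$ so that $c\gamma_1L^{1/(2p+4)}\ge p+2$. The factor $e^{p/k-c\gamma_k}$ is always at most $e^{p/k}$, and it is at most $e^{-2/k}$ for $k\ge n$. Hence $\lambda_k\le C(1+\|z_1\|^2)(1+n^{p+2}k^{-2})$, and \eqref{eq:u} becomes $\E\|u_k\|\le Ck^{b/2}(1+K^{1/4}/k)$. The extra term adds at most $CK^{1/4}\le CK^{b/2}$ to \eqref{eq:remainder}, which proves the claim.

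\end{document}
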